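# Self-adaptive Halpern iteration without the end-point condition, and dentability of bounded Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a bounded closed convex subset of a Hadamard space. We study the approximation of fixed points of multivalued nonexpansive self-mappings $T$ of $C$ without the end-point condition, by deterministic methods that see $T$ only through Nadler selections. We prove that there is such a method converging strongly to a fixed point of every compact-valued $T$ if and only if $C$ is dentable. On a dentable set, a Halpern-type iteration with a self-adaptive regularizer achieves this with residual $O(1/n)$, even when the values of $T$ are merely closed. Its adaptation rule is nonconstructive in general. The rule is explicit when $C$ is compact or its squared distance functions are uniformly semiconcave. On every $C$, an explicit rule gives $\Delta$-convergence to a fixed point when $T$ has compact values.

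**MSC:** 47H04; 47H09; 47J25; 53C23

**Keywords:** Multivalued nonexpansive mapping; End-point condition; Halpern iteration; Dentability; Hadamard spaces

## 1 Introduction

Let $C$ be a nonempty bounded closed convex subset of a Hadamard space. Let $CB(C)$ be the family of its nonempty closed subsets, with the Hausdorff metric $H$. A mapping $T:C\to CB(C)$ is nonexpansive if $H(Tx,Ty)\le d(x,y)$ for all $x,y\in C$. Our problem is to approximate a point of

$$F(T)=\{x\in C: x\in Tx\}. \tag{1.1}$$

If the values are compact, then $F(T)\neq\emptyset$. Lim [15] proved this in uniformly convex Banach spaces, and Dhompongsa, Kaewkhao and Panyanak [7] proved it in Hadamard spaces; see [10] for a survey of the linear theory.

For single-valued $T$, Halpern's iteration [11]

$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Tx_n \tag{1.2}$$

with $\alpha_n=1/(n+1)$ converges strongly in every Hadamard space (Saejung [21]). Multivalued versions, such as [8, 24], assume the *end-point condition*

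$$Tp=\{p\}\quad\text{for every solution }p. \tag{1.3}$$

Other results replace $Tx$ by its set of points nearest to $x$, and assume that this new mapping, which satisfies (1.3), is nonexpansive [23]. Condition (1.3) already fails for a constant mapping whose value has two points. Pietramala [20] showed that the classical convergence theory can break down without it.

Our starting point is the work of Aremu, Jolaoso and Oyewole [1]. They follow a self-adaptive extragradient step $w_n$ for an equilibrium problem by

$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)[\beta_nh_n\oplus(1-\beta_n)w_n],\qquad h_n\in Tw_n .$$

Their aim is strong convergence in an arbitrary Hadamard space, for $T$ with closed bounded values. Their argument uses (1.3) and demiclosedness. Demiclosedness holds for compact values, but it fails for the constant mapping on the Hilbert ball whose value is an orthonormal sequence.

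We determine the sets $C$ on which the fixed-point problem can be solved without these two assumptions. Since Nadler [19], the usual way to choose a point of $Tx$ has been to stay close to an earlier choice. The following definition covers every deterministic algorithm that uses $T$ only in this way.

**Definition 1.1** A *selection method* on $C$ is a deterministic procedure of the following form. It may depend on $C$, but not on $T$. It names $x_1\in C$ and is told some $y_1\in Tx_1$. Knowing $y_1,\dots,y_n$, it outputs an estimate $z_n\in C$, and names a point $x_{n+1}\in C$ and an index $i\le n$. It is then told some

$$y_{n+1}\in Tx_{n+1}\quad\text{with}\quad d(y_{n+1},y_i)\le d(x_{n+1},x_i). \tag{1.4}$$

The method is *successful* if $\{z_n\}$ converges strongly to a point of $F(T)$ for every compact-valued nonexpansive $T$ and every such sequence of answers.

Memory and computation are unrestricted, so averaging, inertia and restarts are all allowed. Our contributions are as follows.

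(i) A successful selection method exists if and only if $C$ is dentable in the sense of Definition 2.3 (Theorem 3.10). In particular, none exists on a two-dimensional Hadamard space constructed by Monod [18], although every compact-valued nonexpansive self-mapping of that space has a fixed point.

(ii) If $C$ is dentable, a self-adaptive Halpern-type algorithm converges strongly to a fixed point of every nonexpansive $T:C\to CB(C)$, with $\operatorname{dist}(x_n,Tx_n)\le 11\operatorname{diam}(C)/n$ (Theorem 3.7). The values need not be compact or convex, and $F(T)\ne\emptyset$ is part of the conclusion. In this generality the adaptation rule is nonconstructive.

(iii) On every $C$, an explicit rule gives $\Delta$-convergence to a fixed point of every compact-valued $T$. The convergence is strong if $C$ is compact (Theorem 3.4).

Several ideas in the proofs come from elsewhere. Malý and Zelený [17] introduced a game in which half-spaces force a sequence to converge. Deville and Matheron [6] used such games to characterize the Radon–Nikodým property of Banach spaces, and theirs is the closest analogue of (i) that we know. Mixing betting strategies to enforce martingale convergence is a technique of Shafer and Vovk [22]. Lemmas 2.4 and 3.5 adapt the perturbation arguments of Bourgain [5] and Stegall [25].

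Lemma 3.2 is related to the estimates for (1.2) in [9, 14]. Adaptive choices of $\alpha_n$ for single-valued mappings are studied in [12]. Lemma 3.8 is modelled on Besicovitch's strategy in the lion and man game (see [4]). A different link between that game and fixed points appears in [16].

## 2 Preliminaries

We rescale the metric so that $\operatorname{diam}C\le1$, and we fix $u\in C$. We write $B(a,r)$ for an open ball, $[a,b]$ for a geodesic segment, and $(1-t)a\oplus tb$ for its point at distance $t\,d(a,b)$ from $a$. The closed convex hull of $A$ is $\overline{\operatorname{co}}\,A$, with $\overline{\operatorname{co}}\,\emptyset=\emptyset$.

An asymptotic center of a bounded sequence $\{x_n\}$ is a minimizer of $\limsup_nd(\cdot,x_n)$. The sequence $\Delta$-converges to $x$ if $x$ is the asymptotic center of each of its subsequences.

**Lemma 2.1** ([2, 3]) *In a Hadamard space the following hold.*

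(i) $d^2(x,(1-t)a\oplus tb)\le(1-t)d^2(x,a)+t\,d^2(x,b)-t(1-t)d^2(a,b)$.

(ii) $d(\frac12a\oplus\frac12b,\frac12a'\oplus\frac12b')\le\frac12d(a,a')+\frac12d(b,b')$.

(iii) $d^2(a,b')+d^2(b,a')-d^2(a,a')-d^2(b,b')\le2\,d(a,b)\,d(a',b')$.

(iv) *For a nonempty closed convex set $K$, the function $\operatorname{dist}(\cdot,K)$ is convex and the metric projection $P_K$ is nonexpansive.*

(v) *Every bounded sequence has a unique asymptotic center.*

**Lemma 2.2** ([2]) *Let $h:C\to\mathbb R$ be convex and continuous.*

(i) *For $s,t>0$ and $y\in C$, the function $G=h+s\,d^2(u,\cdot)+t\,d^2(y,\cdot)$ has a unique minimizer $x$ on $C$. Moreover, $G(z)\ge G(x)+(s+t)d^2(x,z)$ for all $z\in C$.*

(ii) *The resolvent $x\mapsto\arg\min_z\{h(z)+\frac12d^2(x,z)\}$ is nonexpansive.*

For $b\in C$ and $\gamma>0$, let $g_{b,\gamma}(x)$ be the point of $[x,b]$ at distance $\min\{\gamma,d(x,b)\}$ from $x$. This is the resolvent of $\gamma\,d(b,\cdot)$, so it is nonexpansive in $x$. It is also continuous in $b$.

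A *midpoint expression* is a function of finitely many points obtained by repeatedly taking midpoints. By Lemma 2.1(ii), it is nonexpansive with respect to the maximum of the distances between its arguments. The values of all midpoint expressions at points of $A$ are dense in $\overline{\operatorname{co}}\,A$.

**Definition 2.3** The set $C$ is *dentable* if, for every nonempty $A\subset C$ and every $\varepsilon>0$, there is $a\in A$ with $a\notin\overline{\operatorname{co}}\,(A\setminus B(a,\varepsilon))$.

For bounded closed convex subsets of Banach spaces, this is the geometric form of the Radon–Nikodým property.

**Lemma 2.4** *Let $\varepsilon>0$, let $\eta_n>0$ be summable, and let $A_n\subset C$ be nonempty. Suppose that, for all $n$, each $a\in A_n$ is at distance less than $\eta_n$ from $\overline{\operatorname{co}}\,(A_{n+1}\setminus B(a,\varepsilon))$. Then $C$ is not dentable.*

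*Proof* Discarding finitely many indices, assume $\sum_n\eta_n\le\varepsilon/4$. For each $n$ and $a\in A_n$, fix a midpoint expression $M_{n,a}$ and points $a_1,\dots,a_q\in A_{n+1}\setminus B(a,\varepsilon)$ with $d(a,M_{n,a}(a_1,\dots,a_q))\le\eta_n$. Define $h_n^j:A_n\to C$ by

$$h_n^0(a)=a,\qquad h_n^{j+1}(a)=M_{n,a}\big(h_{n+1}^j(a_1),\dots,h_{n+1}^j(a_q)\big).$$

Induction on $j$ gives $d(h_n^{j+1}(a),h_n^j(a))\le\eta_{n+j}$. Hence the limits $h_n(a)=\lim_jh_n^j(a)$ exist, and

$$d(h_n(a),a)\le\varepsilon/4,\qquad h_n(a)=M_{n,a}\big(h_{n+1}(a_1),\dots,h_{n+1}(a_q)\big).$$

Also $d(h_n(a),h_{n+1}(a_i))\ge\varepsilon/2$ for each $i$. Thus $A=\bigcup_nh_n(A_n)$ violates Definition 2.3 with radius $\varepsilon/2$. $\square$

## 3 Main results

Write $\|\chi\|$ for the Lipschitz constant of a function $\chi$ on $C$, and let

$$\mathcal L=\{\chi:C\to\mathbb R\ :\ \chi\text{ is convex},\ \|\chi\|\le1,\ \chi(u)=0\}.$$

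A *rule* assigns a function $\chi_k\in\mathcal L$ to each finite sequence $p_1,\dots,p_k$ in $C$. It does not depend on $T$. With $\chi_0=0$, its *balance* is

$$W_k=\sum_{l=1}^k\Big[(\chi_l-\chi_{l-1})(p_l)-\|\chi_l-\chi_{l-1}\|^2\Big]. \tag{3.1}$$

The rule is *solvent* if $W_k\ge-2$ for all $k$ and all sequences. We shall show that the balance is bounded above along the iterates. We then construct solvent rules whose balance becomes too large unless the iterates converge.

**Algorithm 3.1** (Self-adaptive Halpern algorithm)

**Initialization:** Fix a rule. Put $x_1=u$ and $\psi_1=3d^2(u,\cdot)$, and take $y_1\in Tx_1$.

**Iterative steps:** For $n\ge1$, proceed as follows.

**Step 1:** If $n=2^k$ with $k\ge1$, put $p_k=x_n$ and obtain $\chi_k$ from the rule. If $2^k\le n<2^{k+1}$ with $k\ge1$, put

$$\psi_n=3d^2(u,\cdot)+(1-\theta_n)\chi_{k-1}+\theta_n\chi_k,\qquad\theta_n=(n+1)2^{-k}-1.$$

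**Step 2:** Compute

$$x_{n+1}=\arg\min\Big\{\psi_n(z)+\frac n2d^2(y_n,z):z\in C\Big\}.$$

**Step 3:** Take any $y_{n+1}\in Tx_{n+1}$ with

$$d(y_{n+1},y_n)\le\Big(1+\frac1n\Big)d(x_{n+1},x_n).$$

Step 3 is always possible for nonexpansive $T:C\to CB(C)$. If $x_{n+1}=x_n$, take $y_{n+1}=y_n$. Otherwise use $\operatorname{dist}(y_n,Tx_{n+1})\le d(x_n,x_{n+1})$. For the zero rule, Step 2 is Halpern's step with $\alpha_n=6/(n+6)$.

**Lemma 3.2** *Let $T:C\to CB(C)$ be nonexpansive. Run Algorithm 3.1 with any rule, and put $\delta_n=d(x_n,x_{n+1})$. If $k\ge1$ and $2^k\le N<2^{k+1}$, then*

$$W_k+\frac{(N+1)^2}2\delta_N^2+\sum_{n=2}^Nn\delta_n^2\le6. \tag{3.2}$$

*Proof* Let $2^l\le n<2^{l+1}$ with $l\ge1$. Lemma 2.2(i), applied at steps $n$ and $n-1$, gives

$$\psi_n(x_n)-\psi_n(x_{n+1})+\frac n2\big[d^2(x_n,y_n)-d^2(x_{n+1},y_n)\big]\ge\frac{n+6}2\delta_n^2,$$

$$\psi_{n-1}(x_{n+1})-\psi_{n-1}(x_n)+\frac{n-1}2\big[d^2(x_{n+1},y_{n-1})-d^2(x_n,y_{n-1})\big]\ge\frac{n+5}2\delta_n^2 .$$

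Multiply these by $n-1$ and $n$, respectively, and add. By Lemma 2.1(iii) and Step 3, the squared distances on the left contribute at most

$$n(n-1)\,\delta_n\,d(y_{n-1},y_n)\le n^2\delta_n\delta_{n-1}\le\frac{n^2}2(\delta_n^2+\delta_{n-1}^2).$$

Hence, with $\xi_n=n\psi_{n-1}-(n-1)\psi_n$ and $E_n=\frac12(n+1)^2\delta_n^2$,

$$\xi_n(x_{n+1})-\xi_n(x_n)\ge E_n-E_{n-1}+\Big(4n-\frac72\Big)\delta_n^2\ge E_n-E_{n-1}+2n\delta_n^2 .$$

Put $h_l=3d^2(u,\cdot)+\chi_l$ and $s_l=\|\chi_l-\chi_{l-1}\|$. The identity $\psi_n-\psi_{n-1}=2^{-l}(\chi_l-\chi_{l-1})$ holds throughout the block, including at $n=2^l$. Therefore

$$\xi_n=h_l-(2-2^{-l})(\chi_l-\chi_{l-1}).$$

Since $2s_l\delta_n\le n\delta_n^2+2^{-l}s_l^2$, we obtain

$$h_l(x_{n+1})-h_l(x_n)+2^{-l}s_l^2\ge E_n-E_{n-1}+n\delta_n^2 .$$

Sum over $2\le n\le N$. The $l$th block has at most $2^l$ terms, so

$$3d^2(u,x_{N+1})+\chi_k(x_{N+1})-W_k\ge E_N-E_1+\sum_{n=2}^Nn\delta_n^2 .$$

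Now use $d\le1$, $\chi_k\le1$ and $E_1\le2$. $\square$

Given countably many rules $\chi^j$ and weights $\omega_j>0$ with sum $1$, their *mixture* is the rule $\chi_k=\sum_j\omega_j\chi_k^j$.

**Lemma 3.3** *Let $T:C\to CB(C)$ be nonexpansive. Run Algorithm 3.1 with a mixture of solvent rules, whose balances are denoted by $W^j_k$. Then:*

(i) $W_k^j\le8/\omega_j$ *for all $j$ and $k$;*

(ii) $d(x_n,y_n)\le11/n$ *for all $n$;*

(iii) $\max\{d(x_n,p_k):2^k\le n\le2^{k+1}\}\to0$ *as $k\to\infty$.*

*Proof* Convexity of $\|\cdot\|^2$ gives $W_k\ge\sum_j\omega_jW_k^j\ge-2$. By solvency and (3.2),

$$\omega_j(W^j_k+2)\le W_k+2\le8,$$

which proves (i). It also follows from (3.2) that $\delta_n\le4/(n+1)$ and $\sum_{n\ge2}n\delta_n^2\le8$.

We have $\|\psi_n\|\le7$. Lemma 2.2(i) with $z=y_n$ gives $(n+3)d^2(x_{n+1},y_n)\le7d(x_{n+1},y_n)$. Together with the bound on $\delta_n$, this proves (ii).

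Finally, the Cauchy–Schwarz inequality gives

$$\sum_{2^k\le n<2^{k+1}}\delta_n\le\Big(\sum_{n\ge2^k}n\delta_n^2\Big)^{1/2}\to0,$$

which proves (iii). $\square$

Our first rule is explicit and makes sense on every $C$. Enumerate the midpoint expressions in the variables $p_1,p_2,\dots$, with repetitions allowed, so that the $i$th involves only $p_1,\dots,p_i$. Call its value $v_i$. For $i,j\ge1$, put $\mu_k^{ij}=0$ when $k<i+j$. For $k\ge i+j$, put

$$\mu_k^{ij}=\begin{cases}d(v_i,p_k),&\text{if }|d(v_i,p_k)-\mu_{k-1}^{ij}|\ge2^{-j},\\ \mu_{k-1}^{ij},&\text{otherwise.}\end{cases}$$

The rule is the finite sum

$$\chi_k=\frac14\sum_{i+j\le k}2^{-i-j}\mu_k^{ij}\,\big[d(v_i,\cdot)-d(v_i,u)\big]. \tag{3.3}$$

**Theorem 3.4** *Let $C$ be a nonempty bounded closed convex subset of a Hadamard space, scaled so that $\operatorname{diam}C\le1$. Let $T:C\to CB(C)$ be nonexpansive with compact values. Then Algorithm 3.1 with the rule* (3.3) *$\Delta$-converges to a fixed point of $T$, and $\operatorname{dist}(x_n,Tx_n)\le11/n$. If $C$ is compact, the convergence is strong.*

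*Proof* The rule (3.3) is the mixture, with weights $2^{-i-j}$, of the rules $\frac14\mu_k^{ij}[d(v_i,\cdot)-d(v_i,u)]$. Fix $i,j$, and write $\mu_k=\mu_k^{ij}\in[0,1]$ and $Q_k=\sum_{l\le k}(\mu_l-\mu_{l-1})^2$. Whenever $\mu_l\ne\mu_{l-1}$, we have $\mu_l=d(v_i,p_l)$. Hence

$$\begin{aligned}W_k^{ij}&\ge\frac14\sum_{l\le k}(\mu_l-\mu_{l-1})\big(\mu_l-d(v_i,u)\big)-\frac{Q_k}{16}\\&=\frac{\mu_k^2}8-\frac{\mu_kd(v_i,u)}4+\frac{Q_k}{16}\ \ge\ -\frac18+\frac{Q_k}{16}.\end{aligned}$$

So these rules are solvent, and Lemma 3.3 applies.

By Lemma 3.3(i), $Q_k$ is bounded, so $\mu_k^{ij}$ changes only finitely often. Thus $d(v_i,p_k)$ eventually stays within $2^{-j}$ of a constant. Since $j$ is arbitrary, $d(v_i,p_k)$ converges. The points $v_i$ are dense in $K=\overline{\operatorname{co}}\{p_k:k\ge1\}$. By Lemma 3.3(iii), it follows that $\Phi(z)=\lim_nd(z,x_n)$ exists for every $z\in K$.

Lemma 3.3(iii) also gives $\operatorname{dist}(x_n,K)\to0$. By Lemma 2.1(iv) and (v), the asymptotic center of any subsequence of $\{x_n\}$ lies in $K$. It is therefore the unique minimizer $x^*$ of $\Phi$ on $K$. This proves $\Delta$-convergence to $x^*$.

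We show that $x^*\in F(T)$ by the argument of Lami Dozo [13]. Choose $w_n\in Tx^*$ with $d(w_n,y_n)\le d(x^*,x_n)$. Along a subsequence, $w_n\to w\in Tx^*$. Along that subsequence, Lemma 3.3(ii) gives $\limsup d(w,x_n)\le\Phi(x^*)$. Hence $w=x^*$.

If $C$ is compact, then $\{x_n\}$ has a cluster point $z\in K$. Then $\Phi(z)=0$, so $x_n\to z$. $\square$

The next two lemmas construct rules that enforce strong convergence on dentable sets. We give the empty set diameter $0$.

**Lemma 3.5** *Let $C$ be dentable and let $V:\mathcal L\to\mathbb R$ be any function. For $\chi\in\mathcal L$ and $\theta>0$, put*

$$S(\chi,\theta)=\big\{p\in C:V(\varphi)\ge V(\chi)+(\varphi-\chi)(p)-\|\varphi-\chi\|^2-\theta\ \text{ for all }\varphi\in\mathcal L\big\}.$$

*For every $\varepsilon>0$, there are $\chi\in\mathcal L$ with $\|\chi\|\le\frac12$ and $\theta\in(0,1]$ such that $\operatorname{diam}S(\chi,\theta)\le\varepsilon$.*

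*Proof* Suppose not. Then no set $S(\chi,\theta)$ with $\|\chi\|\le\frac12$ and $\theta\le1$ is contained in a ball of radius $\varepsilon/2$. For $n\ge1$, let

$$A_n=\bigcup\big\{S(\chi,4^{-n}):\chi\in\mathcal L,\ \|\chi\|\le\tfrac12-2^{-n}\big\}.$$

Take $a\in A_n$, say $a\in S(\chi,4^{-n})$ with $\|\chi\|\le\frac12-2^{-n}$. Let $\rho$ be the distance function to the nonempty set $\overline{\operatorname{co}}\,(A_{n+1}\setminus B(a,\varepsilon/2))$. Put $t=2^{-n-1}$ and $\varphi=\chi+t(\rho-\rho(u))$. Then $\varphi\in\mathcal L$ and $\|\varphi\|\le\frac12-t$.

Choose $b\in S(\varphi,t^2)\setminus B(a,\varepsilon/2)$. Then $b\in A_{n+1}$, so $\rho(b)=0$. The inequalities defining the two memberships give

$$V(\varphi)\ge V(\chi)+t\rho(a)-t\rho(u)-5t^2,\qquad V(\chi)\ge V(\varphi)+t\rho(u)-2t^2 .$$

Adding them yields $\rho(a)\le7t<2^{2-n}$. By Lemma 2.4, $C$ is not dentable, a contradiction. $\square$

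**Lemma 3.6** *Let $C$ be dentable and let $\varepsilon,M>0$. There is a solvent rule such that, for every sequence $\{p_k\}$ in $C$, either $W_k\ge M$ for some $k$, or some tail of $\{p_k\}$ has diameter at most $\varepsilon$.*

*Proof* We allow a rule to start from a *position* $(\chi,t)\in\mathcal L\times\mathbb R$. This means that $\chi_0=\chi$ and that $t$ is added to (3.1), so that $W_0=t$. Call the position *winning* if some rule starting from it keeps $W_k\ge-2$ for all $k\ge0$ and achieves the stated alternative, for every sequence.

Increasing $t$ preserves this property. The position $(\chi,M)$ is winning, by the constant rule. Hence

$$V(\chi)=\inf\{t:(\chi,t)\text{ is winning}\}\in[-2,M].$$

It suffices to prove that $V(0)<0$. Suppose instead that $V(0)\ge0$.

Starting from $\chi_0=0$ and choosing $\chi_1=\chi$ lowers the balance by at most $2\|\chi\|$. Hence $V(0)\le V(\chi)+2\|\chi\|$. In particular, $V(\chi)\ge-1$ whenever $\|\chi\|\le\frac12$.

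Take $\chi$ and $\theta$ from Lemma 3.5. Start from $(\chi,V(\chi)-\theta)$, noting that $V(\chi)-\theta\ge-2$. Keep $\chi_k=\chi$ as long as $p_k\in S(\chi,\theta)$. The balance is then unchanged. If this lasts forever, the sequence has diameter at most $\varepsilon$.

Otherwise, at the first $k$ with $p_k\notin S(\chi,\theta)$, there is $\varphi\in\mathcal L$ with

$$V(\chi)-\theta+(\varphi-\chi)(p_k)-\|\varphi-\chi\|^2>V(\varphi).$$

Choose $\chi_k=\varphi$. The left side is the new balance, so the new position is winning. Follow a winning rule for it on $p_{k+1},p_{k+2},\dots$.

Thus $(\chi,V(\chi)-\theta)$ is winning, contrary to the definition of $V(\chi)$. $\square$

**Theorem 3.7** *Let $C$ be a nonempty dentable bounded closed convex subset of a Hadamard space, scaled so that $\operatorname{diam}C\le1$. There is a rule, depending only on $C$ and $u$, with the following property. For every nonexpansive $T:C\to CB(C)$ and all admissible choices of the points $y_n$, Algorithm 3.1 converges strongly to a fixed point of $T$, and $\operatorname{dist}(x_n,Tx_n)\le11/n$.*

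*Proof* For $j\ge1$, take the rule of Lemma 3.6 with $\varepsilon=1/j$ and $M=9\cdot2^j$. Mix these rules with weights $2^{-j}$. By Lemma 3.3(i), the $j$th balance never exceeds $8\cdot2^j$. Hence, for every $j$, some tail of $\{p_k\}$ has diameter at most $1/j$.

So $p_k$ converges to some $x^*\in C$. By Lemma 3.3(ii) and (iii), $x_n\to x^*$ and $y_n\to x^*$. Finally,

$$\operatorname{dist}(x^*,Tx^*)\le d(x^*,y_n)+d(x_n,x^*)\to0,$$

and $Tx^*$ is closed. The residual bound is Lemma 3.3(ii). $\square$

For the converse we use an evasion lemma. In it, $x$ can be regarded as a pursuer and $b$ as an evader of the same speed.

**Lemma 3.8** *Let $K\subset C$ be closed and convex with more than one point. Suppose that $K=\overline{\operatorname{co}}\,(K\setminus B(o,2c))$, where $o\in C$ and $c>0$. Let $E\subset K$ be nonempty and finite, and let $\delta\in(0,1]$. Then there are a compact set $\Gamma$ with $E\subset\Gamma\subset K$, a number $\beta>0$ and a set $\Sigma\subset C\times\Gamma$ with these properties.*

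(a) *If $b\in\Gamma$ and $d(x,b)\ge\delta$, then $(x,b)\in\Sigma$.*

(b) *If $(x,b)\in\Sigma$, then $x\ne b$. If moreover $d(b,o)\le3c/2$, then $d(x,b)\ge\beta$.*

(c) *If $(x,b)\in\Sigma$ and $x'\in C$, then a path in $\Gamma$ of length at most $d(x,x')$ joins $b$ to a point $b'$ with $(x',b')\in\Sigma$.*

*Proof* By taking finite unions, we may assume that $E=\{e\}$. There are $N\ge1$ and points $w_\sigma\in K$, indexed by binary words of length at most $N$, such that:

- $d(e,w_\emptyset)\le\delta/4$;
- $w_\sigma$ is the midpoint of $J_\sigma=[w_{\sigma0},w_{\sigma1}]$ when $|\sigma|<N$;
- $d(w_\sigma,o)\ge2c$ when $|\sigma|=N$.

Degenerate segments $J_\sigma$ are allowed. Let $\Gamma$ be the union of $[e,w_\emptyset]$, all the $J_\sigma$, and one nondegenerate segment in $K$ of length less than $c/2$ that starts at some $w_\sigma$ with $|\sigma|=N$. Since $\Gamma$ is connected, each of its points lies on a nondegenerate segment contained in $\Gamma$.

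Put $\lambda_0=\delta/2$, $\lambda_{j+1}=\lambda_j^2/2$ and $\beta=\lambda_N$. Let $\Sigma$ consist of the pairs $(x,b)\in C\times\Gamma$ of at least one of the following types:

1. $b\in[e,w_\emptyset]$ and $d(x,b)\ge\lambda_0+2d(b,w_\emptyset)$;
2. $b\in J_\sigma$ and $d(x,w_{\sigma i})-d(b,w_{\sigma i})\ge\lambda_{|\sigma|+1}$, for some $|\sigma|<N$ and $i\in\{0,1\}$;
3. $d(b,o)>3c/2$ and $x\ne b$.

Property (b) is immediate. If $b=(1-t)w_{\sigma0}\oplus tw_{\sigma1}$, then Lemma 2.1(i) can be written as

$$d^2(x,b)\le(1-t)\big[d^2(x,w_{\sigma0})-d^2(b,w_{\sigma0})\big]+t\big[d^2(x,w_{\sigma1})-d^2(b,w_{\sigma1})\big].$$

One of the brackets is at least $d^2(x,b)$. Since $\operatorname{diam}C\le1$, we conclude that

$$b\in J_\sigma,\quad d(x,b)\ge\lambda_{|\sigma|}\quad\Longrightarrow\quad(x,b)\text{ is of type 2 for this }\sigma. \tag{3.4}$$

This gives (a) on the segments $J_\sigma$. On the two remaining segments, (a) follows from types 1 and 3.

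To prove (c), move the first point along $[x,x']$ at unit speed. From a pair of type 1, move the second point towards $w_\emptyset$ at unit speed. The defining inequality is preserved, and on arrival (3.4) applies with $\sigma=\emptyset$.

From a pair of type 2, move the second point towards $w_{\sigma i}$ at unit speed. Again the defining inequality is preserved. On arrival the two points are at least $\lambda_{|\sigma|+1}$ apart. So either (3.4) applies to the longer word $\sigma i$, or $|\sigma i|=N$ and the pair is of type 3.

After finitely many such moves, either the first point has reached $x'$ and we are done, or we have a pair $(\tilde x,\tilde b)$ of type 3. If $x'\ne\tilde b$, take $b'=\tilde b$. If $x'=\tilde b$, then the remaining length $d(\tilde x,x')$ is positive. A sufficiently short move inside $\Gamma$ then gives a pair $(x',b')$ of type 3. $\square$

**Lemma 3.9** *If $C$ is not dentable, then no selection method on $C$ is successful.*

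*Proof* There are $c>0$ and a nonempty $A\subset C$ such that $a\in\overline{\operatorname{co}}\,(A\setminus B(a,4c))$ for all $a\in A$. Let $K=\overline{\operatorname{co}}\,A$, which has more than one point. If $a\in A\cap B(o,2c)$, then $B(o,2c)\subset B(a,4c)$. Therefore

$$K=\overline{\operatorname{co}}\,(K\setminus B(o,2c))\quad\text{for every }o\in C. \tag{3.5}$$

Fix a selection method. We first construct the answers, and then a mapping $T$ consistent with them. Each answer has the form

$$y_n=g_n(x_n),\qquad g_n=g_{b_n,\gamma_n},\qquad b_n\in K\setminus\{x_n\},\quad\gamma_n>0 .$$

Start with any $b_1\in K\setminus\{x_1\}$ and $\gamma_1=1$.

The construction runs in stages. Stage $k$ begins at a time $n_k$, with $n_1=1$, when the estimate $o_k=z_{n_k}$ has just been output. Put

$$\tau_k=\min\big(\{2^{-k}\}\cup\{\gamma_i,\ d(x_i,b_i):i\le n_k\}\big)>0 .$$

Apply Lemma 3.8 with $o=o_k$, $\delta=\tau_k$ and $E=\{b_1,\dots,b_{n_k}\}$, obtaining $\Gamma_k$, $\beta_k$ and $\Sigma_k$. By (a), all existing indices satisfy

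$$(x_i,b_i)\in\Sigma_k,\qquad\gamma_i\ge\tau_k. \tag{3.6}$$

We preserve (3.6) throughout the stage. Suppose that the method names $x'=x_{n+1}$ and an index $i\le n$.

If $d(x',b_i)\ge\tau_k$, put $(b_{n+1},\gamma_{n+1})=(b_i,\gamma_i)$. Then (3.6) holds by (a), and (1.4) holds because $g_i$ is nonexpansive.

If $d(x',b_i)<\tau_k$, let $\tilde x$ be the first point of $[x_i,x']$ with $d(\tilde x,b_i)\le\tau_k$. Either $\tilde x=x_i$ or $d(\tilde x,b_i)=\tau_k$, so $(\tilde x,b_i)\in\Sigma_k$. Also $g_i(\tilde x)=b_i$.

Follow the path supplied by (c) for $(\tilde x,b_i)$ and $x'$, stopping early if its distance from $x'$ reaches $\tau_k$. Let $b_{n+1}$ be the point reached, and put $\gamma_{n+1}=\tau_k$. Then (3.6) holds by (a) or (c). Moreover $y_{n+1}=b_{n+1}$, and

$$d(y_i,y_{n+1})\le d(g_i(x_i),g_i(\tilde x))+d(b_i,b_{n+1})\le d(x_i,\tilde x)+d(\tilde x,x')=d(x_i,x').$$

So (1.4) holds here too.

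Stage $k$ ends, and stage $k+1$ begins, at the first $n>n_k$ with $d(z_n,o_k)>c$.

Let $T_0x$ be the closure of $\{g_n(x):n\ge1\}$. Since every $g_n$ is nonexpansive, so is $T_0$, and $y_n\in T_0x_n$ for all $n$. We distinguish two cases.

*Case 1: every stage ends.* Then $\{z_n\}$ is not a Cauchy sequence. Each stage creates finitely many new maps $g_n$, and those created in stage $k$ move every point by at most $2^{-k}$. Hence each $T_0x$ is totally bounded, and thus compact. The method fails for $T_0$.

*Case 2: some stage $k$ never ends.* All $b_n$ lie in the compact set $\Gamma_k$, and the $\gamma_n$ take finitely many values. So $T_0$ again has compact values. If $\{z_n\}$ diverges, we are done.

Suppose that $z_n\to z$. Then $d(z,o_k)\le c$. We modify $T_0$ so that $z$ is not a fixed point. Put $r=\frac14\min\{\beta_k,\tau_k,c\}$. By (3.5), there is $q\in K$ with $d(q,z)\ge2c$.

If $d(b_n,z)\ge r$, put $\hat g_n=g_n$. Then $d(\hat g_n(z),z)\ge r$.

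If $d(b_n,z)<r$, put $\hat g_n(x)=g_n(x)$ when $d(x,z)\ge2r$. When $d(x,z)\le2r$, let $\hat g_n(x)$ be the point of $[b_n,q]$ at distance $2r-d(x,z)$ from $b_n$. If $d(x,z)=2r$, then $d(x,b_n)<3r\le\gamma_n$, so both formulas give $b_n$. Both formulas are nonexpansive, and a geodesic between the two regions meets their common sphere. Hence $\hat g_n$ is nonexpansive. Also

$$d(\hat g_n(z),z)\ge2r-r=r.$$

For these $n$ we have $d(b_n,o_k)\le3c/2$. Property (b) gives $d(x_n,b_n)\ge4r$, so $d(x_n,z)\ge3r$ and $\hat g_n(x_n)=y_n$.

Let $Tx$ be the closure of $\{\hat g_n(x):n\ge1\}$. Then $T$ is nonexpansive and $y_n\in Tx_n$ for all $n$. Its values are compact, because $Tx$ lies in the compact set $T_0x\cup\bigcup_{b\in\Gamma_k}[b,q]$. But $\operatorname{dist}(z,Tz)\ge r$, so the method fails for $T$. $\square$

**Theorem 3.10** *For a nonempty bounded closed convex subset $C$ of a Hadamard space, the following are equivalent.*

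(i) *$C$ is dentable.*

(ii) *With a suitable rule, Algorithm 3.1 converges strongly to a fixed point of every nonexpansive $T:C\to CB(C)$, for all admissible choices of the points $y_n$.*

(iii) *There is a successful selection method on $C$.*

*Proof* Theorem 3.7 gives (i)$\Rightarrow$(ii). Answers satisfying (1.4) with $i=n$ are admissible in Step 3, so taking $z_n=x_n$ gives (ii)$\Rightarrow$(iii). Lemma 3.9 gives (iii)$\Rightarrow$(i). $\square$

**Remark 3.11** The common-solution problem of [1] needs some link between $T$ and the bifunction. On $C=[0,1]$, let

$$f(x,y)=\operatorname{dist}(y,[\tfrac12,1])-\operatorname{dist}(x,[\tfrac12,1]),\qquad Tx=\{0,s\},$$

where $s\in[\frac12,1]$. The only common solution is $s$, and the answers $y_n=0$ reveal nothing about it.

One end point is a sufficient link. Let $S:C\to C$ be nonexpansive. Suppose that some $p\in F(S)$ satisfies $Tp=\{p\}$, and that $d(Sx,p)<d(x,p)$ for $x\notin F(S)$. The last property holds for the projection onto a closed convex set of equilibria. If $x\in T(Sx)$, then $d(x,p)\le d(Sx,p)$, so $Sx=x$. Thus $F(T\circ S)=F(T)\cap F(S)$. On a dentable set, Theorem 3.7 applied to $T\circ S$ therefore gives a common solution without demiclosedness.

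## 4 Examples

By Theorems 3.4 and 3.10, every compact $C$ is dentable. This covers bounded closed convex sets in finite-dimensional Hadamard manifolds and in locally compact trees. The following examples need no compactness.

**Example 4.1** (An explicit rule for closed values) Suppose that there is $\Lambda\ge1$ such that $\Lambda d^2(u,\cdot)-d^2(m,\cdot)$ is convex on $C$ for every $m\in C$. This holds whenever the squared distance functions are uniformly semiconcave on $C$. Examples are bounded closed convex sets in Hilbert spaces, with $\Lambda=1$, and in real hyperbolic spaces of any dimension.

Let $\kappa=1/(2\Lambda+2)$. For $j\ge1$, put $m_1^j=p_1$. For $k\ge2$, put $m_k^j=p_k$ if $d(p_k,m_{k-1}^j)\ge2^{-j}$, and $m_k^j=m_{k-1}^j$ otherwise. Define

$$\chi_k^j=\frac\kappa2\big[\Lambda d^2(u,\cdot)-d^2(m_k^j,\cdot)+d^2(m_k^j,u)\big].$$

Then $\chi_k^j\in\mathcal L$ and $\|\chi_k^j\|\le\frac12$, so $W_1^j\ge-\frac14$. For $l\ge2$, put $s_l=d(m_l^j,m_{l-1}^j)$. Lemma 2.1(iii) gives $\|\chi_l^j-\chi_{l-1}^j\|\le\kappa s_l$, while

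$$(\chi_l^j-\chi_{l-1}^j)(p_l)=\frac\kappa2\big[s_l^2+d^2(m_l^j,u)-d^2(m_{l-1}^j,u)\big].$$

Since $\kappa\le\frac14$, summation gives

$$W_k^j\ge-\frac38+\frac\kappa4\sum_{l=2}^ks_l^2 .$$

Mix these solvent rules with weights $2^{-j}$. By Lemma 3.3(i), each $m_k^j$ changes only finitely often. Hence $\{p_k\}$ is a Cauchy sequence, and the conclusion of Theorem 3.7 holds for this explicit rule.

In a Hilbert space, Step 2 becomes

$$x_{n+1}=P_C\Big(\frac6{n+6}u_n+\frac n{n+6}y_n\Big),\qquad u_n=u+\frac1{24}(u-\bar m_n),$$

where $\bar m_n$ is a convex combination of $u$ and earlier iterates. This is the projected Halpern iteration with an anchor that is pushed slightly away from the past of the sequence.

**Example 4.2** ($\mathbb R$-trees) Every bounded closed convex subset $C$ of a complete $\mathbb R$-tree is dentable. Given $A$ and $\varepsilon$, let $R=\sup_{a\in A}d(u,a)$. If $R<\varepsilon/2$, any $a\in A$ satisfies Definition 2.3.

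Otherwise, choose $a\in A$ with $d(u,a)>R-\varepsilon/4$, and $w\in[u,a]$ with $d(w,a)=\varepsilon/4$. Let $U$ be the component of $C\setminus\{w\}$ containing $a$. Every $b\in A\cap U$ satisfies $d(w,b)\le R-d(u,w)<\varepsilon/2$, so it lies in $B(a,\varepsilon)$. Thus $A\setminus B(a,\varepsilon)$ lies in the closed convex set $C\setminus U$, which does not contain $a$.

**Example 4.3** (Monod's rose) Monod [18] constructed a bounded Hadamard space without extreme points by gluing successive generations of Euclidean triangles with a common vertex, called the center. Let $A$ be the set of outer corners of these triangles. In his normalization, the construction has the following properties.

- Each outer corner is at distance at least $1$ from the center.
- Each outer corner is the midpoint of two outer corners of the next generation.
- The segment from a given corner to any corner of a sufficiently late generation passes through the center.

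Hence every $a\in A$ belongs to $\overline{\operatorname{co}}\,(A\setminus B(a,1))$, and the space is not dentable. For compact-valued nonexpansive mappings on this space, the rule (3.3) always gives $\Delta$-convergence to a fixed point. Yet no selection method guarantees strong convergence, whatever averaging of its iterates it performs.

## 5 Conclusion

On a bounded closed convex subset of a Hadamard space, the end-point condition is not needed for $\Delta$-convergence to a fixed point of a compact-valued nonexpansive mapping. For strong convergence by deterministic selection methods, it can be dropped exactly when the set is dentable. In that case compactness of the values can be dropped as well.

The negative result concerns only the methods of Definition 1.1. It does not cover algorithms that inspect the whole set $Tx$, or the smaller class of convex-valued mappings. In the positive results, the limit may depend on the selections and need not be a fixed point nearest to $u$.
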